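\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{Pulse Channel: A Zero-Error Carrier of Any $T\ge\ln25$ Nats, Given Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pulse channel, a classical channel where the transmitter is on for one unit of time, in at most five pulses, within a frame of length $r$, and the receiver detects one photon at a uniformly random on-time. For every real $r\ge25$, its entanglement-assisted zero-error capacity is $\ln r$, and it can be simulated exactly at rate $\ln r$ using common randomness. In this sense it is a noiseless alphabet with $r$ letters, although $r$ need not be an integer. For rational $r\ge25$, $m$ uses carry $r^{m}-O((r-1)^{m})$ messages with entanglement and zero error, against an upper bound $r^{m}$. Without entanglement, $(1-o(1))r^{m}$ messages cannot be sent even with vanishing error probability, unless $r$ is an integer. We also show that the entanglement-assisted Shannon capacity of the complement of the Kneser graph $KG(n,k)$ is $n/k$ whenever $n\ge25k$. The proof uses a matrix-valued flow on a fixed graph with $24$ edges to partition $n$ points into sets of size $k$, in a quantum sense, when $k$ does not divide $n$.
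\end{abstract}

\section{Introduction}

Can an alphabet have $30.7$ letters? Li \cite{li2026} asked which system deserves to be called a carrier of $T$ nats when $e^{T}$ is not an integer. Since discrete random variables are not infinitely divisible \cite{li2022}, he turned to channels, and proposed the perfect one-cold Poisson channel (OCPC), which is infinitely divisible and has a deterministic information density. However, the OCPC is not noiseless. Converting it to bits with error probability $\epsilon$ loses about $\ln(1/\epsilon)$ nats, and its zero-error capacity is $0$. A bit never fails, and we may ask the same of a carrier of $T$ nats. We call a channel an \emph{exact carrier of $T$ nats} if $m$ uses of it can be converted into $mT-o(m)$ nats, and can be produced from $mT+o(m)$ nats, with no error in either direction. For which $T$ is there an exact carrier?

It is not enough for the zero-error capacity to equal $T$. The pentagon channel has zero-error capacity $\frac{1}{2}\ln5$ \cite{lovasz}, but simulating it costs $\ln(5/2)$ nats per use. In general, the exact simulation rate of a discrete memoryless channel with common randomness is $\ln\sum_{y}\max_{x}W(y|x)$ \cite{clmw}, and an exact carrier must reach this rate with zero error. Suitable channels reach it with feedback \cite{shannon} or with non-signalling correlations \cite{clmw}. But feedback is a second channel, and general non-signalling correlations are not physically available. Shared entanglement is available in principle, carries no information by itself, and can increase the zero-error capacity \cite{lmmor}. The assisted capacities computed in \cite{clmw,lmmor} come from partitions of a set of vectors into orthonormal bases, and are logarithms of integers. In general, the assisted capacity is at most the logarithm of the Lov\'asz number \cite{beigi,dsw}, and can be smaller \cite{belowtheta}.

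In this paper, we show that with entanglement, every $T\ge\ln25$ has an exact carrier. It is the \emph{pulse channel} $P_{r}$ with $r=e^{T}$. The transmitter chooses at most five intervals of total length $1$ in the frame $[0,r)$, and the output is a uniformly random point in their union. The input and output are classical. The pulse channel has the following properties.
\begin{itemize}
\item For every real $r\ge25$, its entanglement-assisted zero-error capacity is $\ln r$, which is also its ordinary capacity (Corollary \ref{cor:main}).
\item For every real $r\ge1$, $m$ uses can be simulated exactly from common randomness and $m\ln r+O(\log m)$ nats (Theorem \ref{thm:sim}). For example, $P_{32\sqrt{2}}$ is an exact carrier of $5.5$ bits, and $P_{e^{4}}$ is an exact carrier of $4$ nats.
\item For rational $r\ge25$, the largest number of messages that $m$ uses carry with entanglement and zero error is
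\[
r^{m}-O((r-1)^{m})
\]
(Theorem \ref{thm:main}). The optimal assisted error probability for $\sM$ messages is $\max\{1-r^{m}/\sM,0\}$ up to an exponentially small term, uniformly in $\sM$. This is the formula for a noiseless alphabet with $r$ letters.
\item The previous property requires entanglement. Without it, $(1-o(1))r^{m}$ messages incur an error probability at least $\theta(1-\theta)/r-o(1)$, where $\theta$ is the fractional part of $r$ (Theorem \ref{thm:limits}).
\item The discrete version, where the transmitter picks $k$ out of $n$ slots, has the complement of the Kneser graph $KG(n,k)$ as its confusability graph. Its entanglement-assisted Shannon capacity is $n/k$ for all $n\ge25k$ (Corollary \ref{cor:main}).
\end{itemize}

Some lower bound on $T$ is necessary. No classical channel has an assisted zero-error capacity strictly between $0$ and $\ln2$ (Theorem \ref{thm:limits}), so exact carriers cannot be divided indefinitely as the OCPC can. We leave the general case $\ln2<T<\ln25$ open. We also do not determine the \emph{unassisted} Shannon capacity of the complement of $KG(n,k)$. That problem was studied in \cite{bs}, and to our knowledge it is unsolved when $n>2k$ and $k$ does not divide $n$.

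The closest earlier work is that of Cui, Man\v{c}inska, Nezhadi and Roberson \cite{cui}. They show that the complete graph on an odd number $n\ge7$ of vertices has a quantum perfect matching, and that this is equivalent to a zero-error code with $n$ messages for the $(n,2)$ discrete channel together with one noiseless bit. This is the denominator $k=2$ of our problem. Reaching all real $r$ requires every denominator $k$, with a threshold on $n/k$ that does not depend on $k$.

We obtain this from a variant of the Mermin--Peres magic square \cite{mermin,peres} modulo $k$. Slofstra and Zhang \cite{sz} showed that graphs of minimum degree and girth at least $4$ carry operator-valued flows violating conservation modulo any $k$, possibly in infinite dimension. Inconsistent linear systems with finite-dimensional solutions are now known for every modulus \cite{ciardo,frembs,ddz}. We need finite-dimensional flows on a single graph for all $k$, and include a direct construction. To turn the result into a code, we prepare vectors of an orthogonal representation at the receiver, and let other channel uses carry the required classical data, following Bri\"et et al. \cite{briet}. The preparation uses anticommuting matrices, as in Lalonde's exact remote preparation of real states \cite{lalonde}. All results used in the proofs of our theorems are proved below, apart from the Chernoff bound.

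\subsection*{Notations}

Information is measured in nats, and $[n]:=\{1,\ldots,n\}$. The noiseless channel on $[\sL]$ is $\id_{\sL}$, and $W\otimes V$ is the parallel use of the channels $W$ and $V$. A \emph{run} is a set of consecutive integers. Standard basis vectors are written $e_{a}$, and $I$ is an identity matrix. Two inputs of a discrete channel are \emph{confusable} if some output has positive probability under both. In particular, an input is confusable with itself.

\section{The Pulse Channel}

We define the pulse channel together with its discrete version.

\begin{defn}
For real $r\ge1$, the \emph{pulse channel} $P_{r}$ takes as input a set $x\subseteq[0,r)$ of length $1$ that is a union of at most five half-open intervals, and outputs $Y\sim\mathrm{Unif}(x)$. For integers $n\ge k\ge1$, the \emph{subset channel} $S_{n,k}$ takes as input a set $x\subseteq[n]$ with $|x|=k$, and outputs $Y\sim\mathrm{Unif}(x)$. We write $S_{n,k}^{\circ}$ for its restriction to inputs that are unions of at most five runs.
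\end{defn}

If $r\ge n/k$, then $P_{r}$ simulates $S_{n,k}^{\circ}$ exactly, by identifying $j\in[n]$ with the slot $[(j-1)/k,j/k)$. If the input of $P_{r}$ is $[0,1)$ shifted cyclically by a uniform amount, then the output is uniform and the information density is the constant $\ln r$. This input achieves the capacity, so $P_{r}$ has zero dispersion, like the perfect OCPC.

\begin{defn}
A channel $W$ has \emph{size at most $r$} if there is a measure $\mu$ of total mass $r$ on the output space such that $W(\cdot|x)\le\mu$ for every input $x$.
\end{defn}

The channels $\id_{\sL}$, $P_{r}$ and $S_{n,k}$ have size at most $\sL$, $r$ and $n/k$ respectively. The perfect OCPC with duration $T$ has size at most $e^{T}$. Such bounds multiply under $\otimes$.

In an \emph{entanglement-assisted code} with $\sM$ messages, the encoder and the decoder share a finite-dimensional quantum state. Given the message $u\in[\sM]$, the encoder measures its part, with finitely many outcomes, and the outcome is the channel input $x$. This leaves the decoder's part in a subnormalized state $\sigma_{u,x}$, where $\sum_{x}\sigma_{u,x}=\rho$ does not depend on $u$. Given the output $y$, the decoder applies a measurement $(\Lambda_{y,u})_{u\in[\sM]}$. The probability of correct decoding for a uniform message is
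\begin{equation}
\frac{1}{\sM}\sum_{u,x}\int\tr(\sigma_{u,x}\Lambda_{y,u})\,W(\mathrm{d}y|x).\label{eq:success}
\end{equation}
Let $\epsilon^{*}(W,\sM)$ be the infimum of the error probability, and let $\sM_{0}^{*}(W)$ be the largest $\sM$ for which some code has zero error. The assisted zero-error capacity is
\[
C_{0}^{*}(W):=\lim_{m\to\infty}m^{-1}\ln\sM_{0}^{*}(W^{\otimes m}),
\]
where the limit exists by supermultiplicativity. For a discrete channel, $e^{C_{0}^{*}(W)}$ is the entanglement-assisted Shannon capacity of its confusability graph.

We first record what no channel can do. The first two bounds below are standard (cf. \cite{clmw}). The third extends the Rosenfeld--Hales bound \cite{hales} to nonzero error.

\begin{thm}
\label{thm:limits}Let $W$ be a classical channel.
\begin{enumerate}
\item If $W$ has size at most $r$, then $\epsilon^{*}(W^{\otimes m},\sM)\ge1-r^{m}/\sM$.
\item If no two inputs have mutually singular output distributions, then $C_{0}^{*}(W)=0$. Otherwise $C_{0}^{*}(W)\ge\ln2$.
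\item If $W$ has size at most $r$ and $\theta:=r-\lfloor r\rfloor$, then every code for $W^{\otimes m}$ with $\sM$ messages that uses no entanglement (common randomness is allowed) has error probability at least
\[
(1-\theta)\big(1-\lfloor r\rfloor r^{m-1}/\sM\big).
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
For part 1, replace the channel in (\ref{eq:success}) by the dominating measure $\mu^{\otimes m}$, and use $\sum_{u,x}\tr(\sigma_{u,x}\Lambda_{y,u})=1$.

For part 2, two mutually singular inputs carry a bit without error. If there are no such inputs, then $W^{\otimes m}$ has none either, since the Bhattacharyya coefficient is multiplicative. Suppose it has a zero-error code with two messages. For any $x,x'$, there is then an output $y$ at which both $\sigma_{1,x}$ and $\sigma_{2,x'}$ are decoded correctly with certainty, so $\tr(\sigma_{1,x}\sigma_{2,x'})=0$. Summing over $x,x'$ gives $\tr\rho^{2}=0$, a contradiction.

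For part 3, we may fix the randomness and assume the codewords are $(x_{u,1},\ldots,x_{u,m})$. Let $w(y|x)\in[0,1]$ be the density of $W$ with respect to $\mu$. The probability of correct decoding is at most $\sM^{-1}\int\max_{u}\prod_{i}w(y_{i}|x_{u,i})\,\mathrm{d}\mu^{\otimes m}$. Fix $y_{2},\ldots,y_{m}$, and let $a_{u}:=\prod_{i\ge2}w(y_{i}|x_{u,i})$ and $N(t):=|\{u:a_{u}>t\}|$. Every integer $N\ge0$ satisfies $\min\{N,r\}\le(1-\theta)\lfloor r\rfloor+\theta N$. Hence
\begin{align*}
\int\max_{u}a_{u}w(y_{1}|x_{u,1})\,\mu(\mathrm{d}y_{1})
&\le\int_{0}^{1}\!\!\int\max_{u:\,a_{u}>t}w(y_{1}|x_{u,1})\,\mu(\mathrm{d}y_{1})\,\mathrm{d}t\\
&\le\int_{0}^{1}\min\{N(t),r\}\,\mathrm{d}t\;\le\;(1-\theta)\lfloor r\rfloor+\theta\sum_{u}a_{u}.
\end{align*}
Integrating over $y_{2},\ldots,y_{m}$ gives $(1-\theta)\lfloor r\rfloor r^{m-1}+\theta\sM$, which proves the bound.
\end{IEEEproof}

\begin{rem}
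A channel of size less than $2$ has no mutually singular inputs. The perfect OCPC is a parallel combination of such channels, so entanglement does not make its zero-error capacity positive.
\end{rem}

\section{Zero-Error Coding with Entanglement}

Our main result is that, with entanglement, the first bound in Theorem \ref{thm:limits} is attained up to an exponentially small fraction of the messages.

\begin{thm}
\label{thm:main}Let $n\ge25k$ and $r:=n/k$. There is a constant $c=c(n,k)$ such that for $W\in\{P_{r},S_{n,k}\}$ and every $m\ge1$,
\[
r^{m}-c\,(r-1)^{m}\;\le\;\sM_{0}^{*}(W^{\otimes m})\;\le\;r^{m}.
\]
\end{thm}

\begin{cor}
\label{cor:main}The following hold.
\begin{enumerate}
\item $C_{0}^{*}(P_{r})=\ln r$ for every real $r\ge25$.
\item The entanglement-assisted Shannon capacity of the complement of $KG(n,k)$ is $n/k$ for all $n\ge25k$.
\item For rational $r\ge25$, there is a constant $c$ such that for all $m$ and $\sM$,
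\[
0\le\epsilon^{*}(P_{r}^{\otimes m},\sM)-\max\{1-r^{m}/\sM,\,0\}\le c\,(1-1/r)^{m}.
\]
\end{enumerate}
\end{cor}

These results follow from an identity for one use of the channel, which is proved in Sections \ref{sec:partition} and \ref{sec:code}. It says that the subset channel multiplies the size of a suitable noiseless alphabet by exactly $n/k$.

\begin{thm}
\label{thm:one}If $n\ge24k$, then there is $\sK\ge1$ such that $\sM_{0}^{*}(S_{n,k}^{\circ}\otimes\id_{\sK})=\sK n/k$.
\end{thm}

We now prove Theorem \ref{thm:main} and Corollary \ref{cor:main}, assuming Theorem \ref{thm:one}.

\begin{IEEEproof}
All upper bounds on code sizes come from Theorem \ref{thm:limits}. For the lower bound it suffices to consider $S_{n,k}^{\circ}$. Let $V:=S_{n-k,k}^{\circ}$ and $s:=r-1\ge24$. Let $\sK$ be given by Theorem \ref{thm:one} for $V$, so that $V\otimes\id_{\sK}$ carries $s\sK$ messages with zero error.

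The channel $\id_{\sL}$ contains $\id_{\lfloor\sL/\sK\rfloor}\otimes\id_{\sK}$. Hence $V\otimes\id_{\sL}$ carries $\lfloor\sL/\sK\rfloor s\sK\ge s(\sL-\sK)$ messages. A zero-error code is itself a noiseless channel, so we can repeat this step with a fresh use of $V$ and a fresh entangled state. Thus $V^{\otimes t}\otimes\id_{\sL}$ carries $\sL_{t}$ messages, where $\sL_{0}=\sL$ and $\sL_{t+1}\ge s(\sL_{t}-\sK)$. Since $s\ge2$, we have $\sL_{t+1}-2\sK\ge s(\sL_{t}-2\sK)$, and therefore
\begin{equation}
\sL_{t}\ge s^{t}(\sL-2\sK).\label{eq:iterate}
\end{equation}

The initial noiseless channel can be obtained at no cost. Call the input $\{n-k+1,\ldots,n\}$ of $S_{n,k}^{\circ}$ \emph{idle}, and call the inputs of $V$ \emph{active}. The decoder sees which of the $m$ uses are active. If exactly $t$ are active, their positions form a noiseless channel with $\binom{m}{t}$ inputs, and the active uses form $V^{\otimes t}$. The decoder also sees $t$, so the codes for different $t$ can be combined into one, with a separate entangled state for each. By (\ref{eq:iterate}), the total number of messages is at least
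\[
\sum_{t=0}^{m}s^{t}\Big(\binom{m}{t}-2\sK\Big)\ge(s+1)^{m}-4\sK s^{m}.
\]
This proves Theorem \ref{thm:main} with $c=4\sK$.

For real $r\ge25$, the channel $P_{r}$ simulates $S_{\lfloor kr\rfloor,k}^{\circ}$ for every $k$. Hence $C_{0}^{*}(P_{r})\ge\ln(\lfloor kr\rfloor/k)$, and letting $k\to\infty$ gives part 1 of the corollary. Part 2 holds because two inputs of $S_{n,k}$ are confusable exactly when they intersect. For part 3, write $\sM_{0}:=\sM_{0}^{*}(P_{r}^{\otimes m})$. If $\sM\le\sM_{0}$, the error probability is $0$. Otherwise, serving only $\sM_{0}$ of the messages gives the error probability $1-\sM_{0}/\sM$, which exceeds $\max\{1-r^{m}/\sM,0\}$ by at most $1-\sM_{0}/r^{m}\le c(1-1/r)^{m}$.
\end{IEEEproof}

\section{Partitions without Divisibility}\label{sec:partition}

An unassisted code with $n/k$ messages for one use of $S_{n,k}$ would be a partition of $[n]$ into sets of size $k$. We replace partitions by the following notion, which is the real rank-one form of a projective packing \cite{roberson}.

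\begin{defn}
A \emph{packing} for a channel with finite alphabets is a list $(x_{i},v_{i})_{i\in[N]}$ of inputs $x_{i}$ (repetitions allowed) and unit vectors $v_{i}\in\mathbb{R}^{d}$, such that $v_{i}\perp v_{j}$ whenever $i\ne j$ and $x_{i},x_{j}$ are confusable. Its \emph{value} is $N/d$.
\end{defn}

\begin{thm}
\label{thm:packing}If $n\ge24k$, then $S_{n,k}^{\circ}$ has a packing of value $n/k$.
\end{thm}

The idea is to distribute the points according to a flow. Give each edge of a directed graph $k$ points. A flow $z$ on the edge means that $z$ of these points go to the head, and $k-z$ go to the tail. If the flow is conserved modulo $k$, then each vertex receives a multiple of $k$ points, and can cut them into sets of size $k$. To absorb the remaining $n\bmod k$ points, we need conservation to fail at exactly one vertex. This is impossible for numbers, but possible for matrices.

The case $k=1$ is trivial, so let $k\ge2$ and $\omega:=e^{2\pi\mathrm{i}/k}$. A \emph{line} of a $3\times3$ array is a row or a column, regarded as a set of three cells. Let $b_{\ell}:=n$ if $\ell$ is the first row, and $b_{\ell}:=0$ for the other five lines.

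\begin{lem}
\label{lem:squares}There are unitary matrices $A_{c},B_{c}$ of a common finite size, indexed by the nine cells $c$, with $A_{c}^{k}=B_{c}^{k}=I$, such that for every line $\ell$, the matrices $(A_{c})_{c\in\ell}$ commute with each other, the matrices $(B_{c})_{c\in\ell}$ commute with each other, and
\begin{equation}
\prod_{c\in\ell}B_{c}=\omega^{b_{\ell}}\prod_{c\in\ell}A_{c}.\label{eq:squares}
\end{equation}
\end{lem}

\begin{IEEEproof}
We first construct one array whose line products take the values $\omega^{b_{\ell}}$ on a single vector. We then use the regular representation to obtain (\ref{eq:squares}) on the whole space.

For a line $\ell$, let $\mathcal{H}_{\ell}$ be the space of complex functions on $\{z\in\mathbb{Z}_{k}^{\ell}:\sum_{c\in\ell}z_{c}=b_{\ell}\}$, with the inner product given by the uniform distribution. Consider the functions $z\mapsto\omega^{u\cdot z}$ for $u\in\mathbb{Z}_{k}^{\ell}$. Adding $(1,1,1)$ to $u$ multiplies the function by $\omega^{b_{\ell}}$. Choosing one $u$ from each coset of the subgroup generated by $(1,1,1)$ gives an orthonormal basis of $\mathcal{H}_{\ell}$. The vectors $u$ with at most one nonzero entry lie in different cosets, because the difference of two of them has a zero entry. We choose them as the representatives of their cosets. Thus the basis contains the constant $1$, and the functions $\omega^{tz_{c}}$ for $c\in\ell$ and $t\ne0$.

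Now glue the six bases together. Identify the six constants into one vector $\psi$. For each cell $c$ and each $t\ne0$, identify $\omega^{tz_{c}}$ in the row of $c$ with $\omega^{tz_{c}}$ in the column of $c$. Let $\mathcal{H}$ be the space having the resulting set as an orthonormal basis, so that each $\mathcal{H}_{\ell}$ is a coordinate subspace of $\mathcal{H}$. The subspaces of two parallel lines intersect in $\mathbb{C}\psi$. The subspaces of the two lines through $c$ intersect in the space of functions of $z_{c}$.

Define $g_{c}$ to be multiplication by $\omega^{z_{c}}$ on the subspaces of the two lines through $c$, and the identity on all other basis vectors (extending by the identity is borrowed from the canonical completion in \cite{hw}). The two multiplications agree on the intersection and preserve it, so $g_{c}$ is well defined. It permutes the basis vectors up to powers of $\omega$, and $g_{c}^{k}=I$. Hence the nine matrices $g_{c}$ generate a finite group $G$.

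Let $c\ne c'$ lie on a line $\ell$, and let $\kappa\ni c$ and $\kappa'\ni c'$ be the lines crossing $\ell$ at these cells. Both $g_{c}$ and $g_{c'}$ preserve $\mathcal{H}_{\ell}$, and they commute on it. Among the basis vectors outside $\mathcal{H}_{\ell}$, the matrix $g_{c}$ permutes those in $\mathcal{H}_{\kappa}$ up to phases and fixes the rest. The matrix $g_{c'}$ does the same with $\mathcal{H}_{\kappa'}$. These two sets of basis vectors are disjoint, since $\kappa$ and $\kappa'$ are parallel and $\psi\in\mathcal{H}_{\ell}$. Therefore $g_{c}g_{c'}=g_{c'}g_{c}$ on all of $\mathcal{H}$.

The product $p_{\ell}:=\prod_{c\in\ell}g_{c}$ acts on $\mathcal{H}_{\ell}$ as $\omega^{b_{\ell}}$, so $p_{\ell}\psi=\omega^{b_{\ell}}\psi$ for all six lines. Let $H\le G$ be the subgroup generated by the six $p_{\ell}$. The equation $p\psi=\chi(p)\psi$ defines a character $\chi$ of $H$ with $\chi(p_{\ell})=\omega^{b_{\ell}}$. Choose a representative $t$ of each right coset $Ht$, and set $f(pt):=\chi(p)$ for $p\in H$. Then $|f|=1$, and $f(pg)=\chi(p)f(g)$ for all $p\in H$ and $g\in G$. On $\mathbb{C}^{G}$, define $\lambda(g)e_{h}:=e_{gh}$ and $Fe_{h}:=f(h)e_{h}$. For $p\in H$,
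\[
F\lambda(p)F^{-1}e_{h}=\frac{f(ph)}{f(h)}\,e_{ph}=\chi(p)\lambda(p)e_{h}.
\]
The matrices $A_{c}:=\lambda(g_{c})$ and $B_{c}:=F\lambda(g_{c})F^{-1}$ have the required properties.
\end{IEEEproof}

We now prove Theorem \ref{thm:packing}.

\begin{IEEEproof}
Let the matrices in Lemma \ref{lem:squares} act on $\mathbb{C}^{d_{0}}$, and write $A_{\ell}:=\prod_{c\in\ell}A_{c}$. Form a directed graph with two vertices $\ell^{A},\ell^{B}$ for each line $\ell$, and with the following $24$ edges, each labelled by a unitary $U_{e}$.
\begin{itemize}
\item For each cell $c$, in row $\ell$ and column $\kappa$: an edge $\kappa^{A}\to\ell^{A}$ labelled $A_{c}$, and an edge $\ell^{B}\to\kappa^{B}$ labelled $B_{c}$.
\item For each row $\ell$: an edge $\ell^{A}\to\ell^{B}$ labelled $A_{\ell}$.
\item For each column $\kappa$: an edge $\kappa^{B}\to\kappa^{A}$ labelled $A_{\kappa}$.
\end{itemize}
Every label satisfies $U_{e}^{k}=I$. Each vertex $w$ has four incident edges, whose labels commute by Lemma \ref{lem:squares}. Let $w_{0}:=\ell^{B}$ for the first row $\ell$. By (\ref{eq:squares}),
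\begin{equation}
\prod_{e\text{ into }w}U_{e}\prod_{e\text{ out of }w}U_{e}^{-1}=\begin{cases}
\omega^{-n}I & \text{if }w=w_{0},\\
I & \text{otherwise.}
\end{cases}\label{eq:flow}
\end{equation}

Split $[24k]$ into runs $J_{e}$ of length $k$, one for each edge. Call the other $n-24k$ points of $[n]$ \emph{extra}. For a vertex $w$, let $z$ assign a number $z_{e}\in\{0,\ldots,k-1\}$ to each edge $e$ at $w$. Let $E_{w,z}\subseteq\mathbb{C}^{d_{0}}$ be the joint eigenspace on which $U_{e}=\omega^{z_{e}}$ for these four edges. Let $R_{w,z}\subseteq[n]$ consist of
\begin{itemize}
\item the first $z_{e}$ points of $J_{e}$, for each edge $e$ into $w$;
\item the last $k-z_{e}$ points of $J_{e}$, for each edge $e$ out of $w$;
\item the extra points, if $w=w_{0}$.
\end{itemize}
If $E_{w,z}\ne\{0\}$, then (\ref{eq:flow}) shows that $|R_{w,z}|$ is divisible by $k$. In that case, cut $R_{w,z}$ in increasing order into \emph{blocks} of $k$ points. Each block is the intersection of $R_{w,z}$ with a run. It therefore consists of at most five runs, and is an input of $S_{n,k}^{\circ}$.

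Regard $\mathbb{C}^{d_{0}}$ as $\mathbb{R}^{d}$ with $d=2d_{0}$, and fix a real orthonormal basis of each $E_{w,z}$. The packing has one entry $(x,v)$ for every choice of $(w,z)$, of a block $x$ of $R_{w,z}$, and of a basis vector $v$ of $E_{w,z}$.

Consider two different entries, coming from $(w,z)$ and $(w',z')$, whose blocks share a point $y$. If $(w,z)=(w',z')$, then the blocks coincide, and the vectors are different members of one orthonormal basis. If $w=w'$ and $z\ne z'$, then the vectors lie in different joint eigenspaces. If $w\ne w'$, then $y$ is the $j$-th point of some $J_{e}$, where $e$ joins $w$ and $w'$. Say $w$ is the head. Then $z_{e}\ge j>z'_{e}$, so the vectors lie in different eigenspaces of $U_{e}$. In all cases the vectors are orthogonal.

It remains to count the entries. If $y$ is the $j$-th point of $J_{e}$, then the vectors of the entries containing $y$ span the eigenspaces of $U_{e}$ with $z_{e}\ge j$ (from the head of $e$) and those with $z_{e}<j$ (from the tail). If $y$ is extra, they span all the $E_{w_{0},z}$. Either way they form an orthonormal basis of $\mathbb{R}^{d}$, so $y$ lies in exactly $d$ entries. Counting incidences gives $Nk=nd$.
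\end{IEEEproof}

\begin{rem}
Two pulses suffice if we raise the threshold. Give each edge $3k$ points, of which the head takes the first $k+z_{e}$ and the tail takes the rest. Every piece of $R_{w,z}$, except possibly the final piece of extra points, then has at least $k$ points, so each block consists of at most two runs. Thus Theorem \ref{thm:main} holds for the two-pulse channel when $r\ge73$. One pulse does not suffice for non-integer $r$. The inputs $[a,a+1)$ with a given $\lfloor a\rfloor$ overlap pairwise, so the bound in \cite{beigi,dsw} gives $C_{0}^{*}\le\ln\lfloor r\rfloor$.
\end{rem}

\begin{rem}
We have not optimized the constant $24$, but Theorem \ref{thm:packing} fails for $2<n/k<3$. In this range no three inputs are pairwise disjoint, so the other vectors that are not orthogonal to a given $v_{i}$ are orthogonal to each other. Hence $N^{2}/d\le\sum_{i,j}\langle v_{i},v_{j}\rangle^{2}\le2N$, and every packing has value at most $2$. Constructing an exact carrier of $1$ nat would need a different argument.
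\end{rem}

\section{From Packings to Codes}\label{sec:code}

A packing is not yet a code, since it is not divided into orthonormal bases that the encoder could measure. A noiseless channel removes this obstacle without any loss. The next theorem, together with Theorems \ref{thm:packing} and \ref{thm:limits}, proves Theorem \ref{thm:one}. When $d$ is a power of two, it also follows from the protocol in \cite{lalonde}. We give a direct proof for all $d$.

\begin{thm}
\label{thm:code}If a channel $W$ with finite alphabets has a packing of value $N/d$, then there is $\sK\ge1$ such that $\sM_{0}^{*}(W\otimes\id_{\sK})\ge\sK N/d$.
\end{thm}

\begin{IEEEproof}
Let $D:=2^{d}d$, and write $\mathbb{R}^{D}=(\mathbb{R}^{2})^{\otimes d}\otimes\mathbb{R}^{d}$. With $X$ and $Z$ the real Pauli matrices, let
\[
\gamma_{l}:=Z^{\otimes(l-1)}\otimes X\otimes I_{2}^{\otimes(d-l)}\otimes I_{d},\qquad l\in[d].
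\]
These matrices are symmetric, square to $I$, and anticommute with each other. Hence $\gamma(v):=\sum_{l}v_{l}\gamma_{l}$ is an orthogonal matrix for every unit vector $v\in\mathbb{R}^{d}$.

Let $\mathcal{E}$ be the set of $D\times d$ matrices whose columns are, up to sign, distinct standard basis vectors. For $a\in[D]$, the map $\phi_{a}:v\mapsto\gamma(v)e_{a}$ belongs to $\mathcal{E}$, because $\gamma_{l}$ flips only the $l$-th binary coordinate. For $j\in[2^{d}]$, the map $\iota_{j}:v\mapsto e_{j}\otimes v$ also belongs to $\mathcal{E}$.

Let $\mathcal{G}$ be the group of $D\times D$ signed permutation matrices, and let $\mathcal{K}:=\mathcal{G}\times[D]$ and $\sK:=|\mathcal{K}|$. The group $\mathcal{G}$ acts transitively on $\mathcal{E}$. So for each $j$, the two maps $(h,a)\mapsto h\phi_{a}$ and $(g,a')\mapsto g\iota_{j}$ from $\mathcal{K}$ to $\mathcal{E}$ take every value exactly $\sK/|\mathcal{E}|$ times. We can therefore fix a bijection $\beta_{j}:\mathcal{K}\to\mathcal{K}$ such that
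\begin{equation}
\beta_{j}(h,a)=(g,a')\quad\Longrightarrow\quad h\phi_{a}=g\iota_{j}.\label{eq:beta}
\end{equation}

The messages are the triples $(i,j,h)\in[N]\times[2^{d}]\times\mathcal{G}$. There are $N2^{d}|\mathcal{G}|=\sK N/d$ of them. The shared state is $D^{-1/2}\sum_{a}e_{a}\otimes e_{a}$. The encoder measures its part in the orthonormal basis $(h\gamma(v_{i})e_{a})_{a\in[D]}$. On outcome $a$, it sends $x_{i}$ through $W$, and sends $(g,a'):=\beta_{j}(h,a)$ through the noiseless channel. Since the basis is real, (\ref{eq:beta}) shows that the decoder's part is left in the state
\[
h\gamma(v_{i})e_{a}=h\phi_{a}v_{i}=g(e_{j}\otimes v_{i}).
\]
The decoder applies $g^{-1}$, and measures the first factor to learn $j$. It then obtains $h$ from $\beta_{j}^{-1}(g,a')$. Given the output $y$ of $W$, the vectors $v_{i'}$ with $W(y|x_{i'})>0$ are orthonormal and include $v_{i}$. A measurement of the second factor therefore determines $i$ with certainty.
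\end{IEEEproof}

\begin{rem}
The constant $\sK$ is very large and grows quickly with $k$. This is why, for irrational $r$, we obtain the capacity but not the sharper estimate in Theorem \ref{thm:main}.
\end{rem}

\section{Channel Simulation for the Pulse Channel}

It remains to convert nats back into the pulse channel. The encoder and the decoder share common randomness. The encoder observes an input of $P_{r}^{\otimes m}$, and sends one of $\sM$ messages over a noiseless channel. The decoder must produce an output with exactly the prescribed distribution, for every input. A channel simulated in this way has size at most $\sM$, so $\sM\ge r^{m}$ is necessary. For finite alphabets the exact simulation rate is given in \cite{clmw}. The pulse channel has a continuum of inputs, and we treat it directly.

\begin{thm}
\label{thm:sim}For every real $r\ge1$ and every $m\ge1$, the channel $P_{r}^{\otimes m}$ can be simulated exactly with common randomness and
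\[
\sM=2\big\lceil330\,m\,r^{m}\ln(100mr+2)\big\rceil.
\]
\end{thm}

\begin{IEEEproof}
Regard $[0,r)$ as a circle. A \emph{box} is a product of $m$ sets, each a union of at most five arcs with total length $1$. Every input of $P_{r}^{\otimes m}$ is a box, and so is every cyclic shift of it. Let $J:=\sM/2$ and $\nu:=J/r^{m}$. We first find points $s_{1},\ldots,s_{J}\in[0,r)^{m}$ such that every box contains between $\nu/2$ and $3\nu/2$ of them.

Divide the circle into $q:=\lceil100mr\rceil$ equal cells. A \emph{grid box} is a product of $m$ sets, each a union of at most five arcs made of cells. There are at most $(q+1)^{10m}$ grid boxes. Rounding each arc inwards or outwards changes each side of a box by at most $10r/q\le1/(10m)$ in length. Hence every box lies between two grid boxes with volumes in $[0.9,1.11]$. Draw the $J$ points independently and uniformly. By the Chernoff bound, the number of points in a grid box of such a volume differs from its mean by more than a third of the mean with probability at most $2e^{-\nu/30}$. Since $\nu\ge330m\ln(q+1)$, we have $2(q+1)^{10m}e^{-\nu/30}<1$. So there is a choice of points for which all these counts lie in $[0.6\nu,1.48\nu]$. Fix such a choice.

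The common randomness consists of two independent uniform shifts $\Delta_{1},\Delta_{2}\in[0,r)^{m}$. For a measurable set $A$, let $N_{i}(A):=|\{j:s_{j}+\Delta_{i}\in A\}|$, so that $\mathbb{E}[N_{i}(A)]=\nu\,\mathrm{vol}(A)$. Given the input box $x$, write $N_{i}:=N_{i}(x)\in[\nu/2,3\nu/2]$. The encoder picks $i\in\{1,2\}$ with probability
\[
\pi_{i}:=\frac{1}{2}+\frac{N_{i}-N_{3-i}}{2\nu}\in[0,1].
\]
It then picks $j$ uniformly among the indices with $s_{j}+\Delta_{i}\in x$, and sends $(i,j)$. The decoder outputs $\hat{Y}:=s_{j}+\Delta_{i}$. The shifts are independent and $\mathbb{E}[N_{3-i}]=\nu$, so $\mathbb{E}[\pi_{i}\,|\,\Delta_{i}]=N_{i}/(2\nu)$. Therefore, for measurable $A\subseteq x$,
\[
\mathbb{P}(\hat{Y}\in A)=\sum_{i=1}^{2}\mathbb{E}\Big[\pi_{i}\frac{N_{i}(A)}{N_{i}}\Big]=\sum_{i=1}^{2}\frac{\mathbb{E}[N_{i}(A)]}{2\nu}=\mathrm{vol}(A).
\]
This is the output distribution of $P_{r}^{\otimes m}$.
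\end{IEEEproof}

Combining Theorem \ref{thm:sim} with Corollary \ref{cor:main} and Theorem \ref{thm:limits} gives the following answer to the opening question.

\begin{cor}
Given entanglement and common randomness, $P_{e^{T}}$ is an exact carrier of $T$ nats for every real $T\ge\ln25$, and no classical channel is an exact carrier of $T$ nats for $0<T<\ln2$. In particular, for $T_{1},T_{2}\ge\ln25$, $m$ uses of either of the channels $P_{e^{T_{1}+T_{2}}}$ and $P_{e^{T_{1}}}\otimes P_{e^{T_{2}}}$ can be simulated exactly by $m+o(m)$ uses of the other.
\end{cor}

\end{document}
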